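# Unique Recovery from Random Point Samples for Almost Every Multidimensional Dictionary Ensemble

Claude

*Autonomous unpublished manuscript*

A multidimensional dictionary ensemble models a tensor, such as a light field patch, as $\tau$-sparse in one of several Kronecker products of orthogonal matrices. We study how many noiseless, uniformly random entries determine all such tensors at once. For a fixed number of modes, any fixed $\gamma>0$, and almost every ensemble, we prove that $(1+\gamma)\,\omega\log(\omega/\delta)+O(\tau)$ entries suffice with probability $1-\delta$. The parameter $\omega\le2\tau$ is determined by $\tau$, $\gamma$ and the mode sizes. The bound involves neither coherence, nor leverage scores, nor the number of dictionaries. A lower bound valid for every ensemble shows that, for fixed $\delta\le1/2$, its order is optimal unless a product of mode sizes lies within a constant factor above $2\tau$. The results concern uniqueness only, and do not address noise or computation.

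CCS Concepts: • **Computing methodologies → Image compression**; • **Mathematics of computing → Probability and statistics**

Additional Key Words and Phrases: compressed sensing, point sampling, Kronecker dictionaries, light fields

## 1 INTRODUCTION

Light fields have spatial, angular, spectral and temporal dimensions, and recording all of their entries is expensive. Compressive acquisition records a few entries and infers the others from a sparsity model. The first question about such a system is how many entries are needed before the answer is unique.

Miandji, Hajisharif and Unger [2019] asked this question for an Aggregate Multidimensional Dictionary Ensemble (AMDE), a collection of orthonormal Kronecker dictionaries. Their Theorem 1 considers one data point of length $m$ that is $\tau$-sparse in all dictionaries, and assumes a mutual coherence bound on each subsampled dictionary. It states that $s$ random samples give a unique sparsest solution, except with probability
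$$r_0\,e^{-s/(m\alpha)}.\tag{1}$$
Here $r_0\le2\tau$ is the dimension of the span of the atoms used by the data point in two dictionaries, and $\alpha\ge r_0/m$ is the largest leverage score of such a span.

The strongest uniform guarantees known to us come from the restricted isometry property. For a bounded orthonormal dictionary, $O(\tau\log^2(2\tau)\log m)$ samples suffice [Haviv and Regev 2017], and the same holds for bounded Riesz systems [Brugiapaglia et al. 2020]. Burstein et al. [2026] obtained $O(\tau\log(2\tau)\log(2em/\tau))$ for unitary matrices whose entries have equal modulus. For Hadamard matrices this order is necessary even for uniqueness, provided $\tau$ and $m/\tau$ exceed a power of $\log m$ [Błasiok et al. 2019].

Other work uses tensor structure. Kronecker fast Johnson–Lindenstrauss transforms mix each mode before sampling and embed a prescribed finite set, at a cost that grows with its size [Bamberger et al. 2021; Jin et al. 2019]. Khatri–Rao sketches of fixed order need a number of measurements linear in the dimension of a subspace, but draw fresh vectors for every measurement [Camaño et al. 2025]. Hamaguchi and Tanigawa [2024] found the leading term of the number of random entries that identify one generic tensor of constant rank.

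In this paper we show that typical Kronecker dictionaries need fewer samples than Hadamard matrices, and that enlarging the ensemble costs nothing. For a fixed number of modes and noiseless samples, our contributions are as follows.

- For almost every AMDE, one random sampling set identifies every data point that is $\tau$-sparse in at least one dictionary. No coherence or leverage condition is needed.
- The sample count never exceeds $(1+\gamma)2\tau\log(2\tau/\delta)+O(\tau)$. To leading order, this is what (1) requires for a single span of dimension $2\tau$ with the smallest possible $\alpha$.
- The count drops to $O(\tau)$ when $\tau$ is sufficiently far from all products of mode sizes. A lower bound matches our upper bound outside constant-factor windows of $\tau$, and in some ranges it also matches the leading constant.

The exceptional ensembles form a null set, which cannot be removed because it contains Hadamard dictionaries. Our hypothesis is thus of a different kind from coherence, and the result does not certify any particular ensemble.

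### Notations

Logarithms are natural, and $[k]=\{1,\dots,k\}$. The mode sizes are $m_1,\dots,m_n\ge2$. For $S\subseteq[n]$, put $\Omega_S=\prod_{j\in S}[m_j]$ and $m_S=|\Omega_S|$, so $m_\emptyset=1$. We write $\Omega=\Omega_{[n]}$ and $m=|\Omega|$. The support of a subspace is the union of the supports of its vectors. For a vector or a subspace, $\operatorname{vol}(\cdot)$ is the size of its support divided by $m$. Unmarked norms are Euclidean.

## 2 DATA POINTS AND DICTIONARY ENSEMBLES

A data point is a tensor $\mathbf p\in\mathbb R^\Omega$. The group $G=O(m_1)\times\dots\times O(m_n)$ acts on data points mode by mode, and we identify its elements with the corresponding Kronecker products.

An *ensemble* is a finite family $\Psi=\{\mathbf D^{(l)}\}_{l=1}^L$ of real matrices with $m$ rows. It is an *AMDE* if every $\mathbf D^{(l)}$ belongs to $G$. The words "almost every" refer to Haar measure on $G$ or $G^L$. The signal model is
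$$\Sigma_\tau(\Psi)=\{\mathbf D^{(l)}\mathbf x:\ l\in[L],\ \|\mathbf x\|_0\le\tau\}.$$

## 3 COMPRESSIVE POINT SAMPLING

We observe the restriction $\mathbf p|_\Lambda$, where $\Lambda$ is a uniformly random $s$-element subset of $\Omega$. This is the spike ensemble of [Miandji et al. 2019]. In the absence of noise, their decoder solves
$$\min_{l,\mathbf x}\|\mathbf x\|_0\quad\text{s.t.}\quad(\mathbf D^{(l)}\mathbf x)|_\Lambda=\mathbf p|_\Lambda.\tag{2}$$

**Definition 1.** *The set $\Lambda$ identifies $\Sigma_\tau(\Psi)$ if distinct elements of $\Sigma_\tau(\Psi)$ have distinct restrictions to $\Lambda$.*

In that case, for every $\mathbf p\in\Sigma_\tau(\Psi)$, every minimizer of (2) satisfies $\mathbf D^{(l)}\mathbf x=\mathbf p$.

### 3.1 Uniqueness Analysis

We avoid a union bound over dictionaries by using a property of $\Lambda$ alone.

**Definition 2.** *The set $\Lambda$ is $r$-universal if, for each subspace $W\subseteq\mathbb R^\Omega$ of dimension at most $r$ and almost every $\mathbf Q\in G$, no nonzero vector of $\mathbf QW$ vanishes on $\Lambda$.*

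**Definition 3.** *For $t\ge1$, let $M(t)=\max\{m_S:\ S\subseteq[n],\ m_S\le t\}$.*

**Theorem 1.** *For every $n\ge1$ and $\gamma>0$ there is a constant $c=c(n,\gamma)\ge1$ with the following property. Let $\tau$ be a positive integer, let $\delta\in(0,1)$, and put*
$$r=2\tau,\qquad\omega=\min\{r,\ M(cr)\}.$$
*If*
$$m\ \ge\ s\ \ge\ (1+\gamma)\,\omega\log\frac{\omega}{\delta}+cr,\tag{3}$$
*then $\Lambda$ is $r$-universal with probability at least $1-\delta$. Moreover:*

1. *For every ensemble $\Psi$ and almost every $\mathbf Q\in G$, all $r$-universal sets identify $\Sigma_\tau(\mathbf Q\Psi)$.*
2. *For every $L$ and almost every AMDE $\Psi\in G^L$, all $r$-universal sets identify $\Sigma_\tau(\Psi)$.*

For almost every AMDE, therefore, (2) recovers all of $\Sigma_\tau(\Psi)$ simultaneously with probability at least $1-\delta$. By part 1, any trained ensemble acquires this property after a suitable arbitrarily small rotation of its modes.

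The converse needs no genericity.

**Theorem 2.** *Let $\Psi$ be any AMDE, let $r=2\tau\le m$, and let $0<\delta\le1/2$. If $\Lambda$ identifies $\Sigma_\tau(\Psi)$ with probability at least $1-\delta$, then*
$$s\ge r\qquad\text{and}\qquad s\ge\Big(\big(1-\tfrac sm\big)M(r)-1\Big)\log\frac{M(r)}{2\delta}.\tag{4}$$

Both theorems are proved in the supplementary material that follows the references.

## 4 PARAMETER ANALYSIS

Fix $n$ and $\delta\le1/2$, and take an AMDE outside the null set of Theorem 1. Let $s^*$ be the least $s$ for which identification has probability at least $1-\delta$. Trivially $s^*\le m$.

Suppose that no $m_S$ lies in $(r,\,c(n,1)r]$. Then $\omega=M(r)$ for $\gamma=1$, and the two theorems give
$$s^*=\Theta\big(\min\{m,\ r+M(r)\log M(r)\}\big).\tag{5}$$
For the lower bound, either $s^*\ge m/2$, or adding the inequalities in (4) gives $2s^*\ge\frac12M(r)\log M(r)$.

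Equal mode sizes $m_j=d$, with $d\to\infty$, illustrate the dependence on sparsity.

| Range of $r=2\tau$ | Required samples $s^*$ |
|---|---|
| $r<d/c(n,1)$ | $\Theta(r)$ |
| $d^i\le r=o(d^i\log d)$, with $1\le i<n$ | $(1+o(1))\,d^i\log d^i$ |
| $d^i\log d\le r<d^{i+1}/c(n,1)$, with $1\le i<n$ | $\Theta(r)$ |

The first and third rows follow from (5). In the second row, for each fixed $\gamma$ we eventually have $\omega=d^i$, the term $cr$ is negligible, and $s^*/m\to0$. Hence (3) and (4) agree to leading order.

For comparison, the coherence hypothesis of [Miandji et al. 2019] is $2\tau-1\le1/\mu$, where $\mu$ is the mutual coherence of an $s\times m$ subsampled dictionary. The Welch bound $\mu^2\ge(m-s)/(s(m-1))$ then forces $s\ge\min\{m/2,(2\tau-1)^2/2\}$. Those authors note that other conditions may replace coherence. The restricted isometry bounds quoted in Section 1, however, require at least order $\tau\log^2d$ when $\tau=d^{\,x}$ with fixed $0<x<n$. For noninteger $x$, the table gives $\Theta(\tau)$.

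**Remark 1.** *The constant $c$ in our proof is doubly exponential in $n$. The theorem describes growth rates, and does not give useful numerical counts for small light field patches.*

## 5 CONCLUSIONS AND FUTURE WORK

Point sampling under an AMDE has two elementary obstructions. There must be at least $2\tau$ samples, and the samples must meet every slice obtained by fixing a set $S$ of modes with $m_S\le2\tau$. For a fixed number of modes and almost every ensemble, these obstructions determine the order of the sample count outside the windows $r<m_S\le cr$.

Inside those windows our bounds can differ by a logarithmic factor. The exact order there and the best coefficient of $r$ in (3) remain open. Restricted isometry also provides robustness to noise and a convex decoder, and we have not established either at the sample count (3).

## SUPPLEMENTARY MATERIAL: PROOFS

The proof of Theorem 1 has three steps.

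- Section A reduces arbitrary subspaces to spans of nearly downward closed sets of atoms. This is the method of generic initial ideals and algebraic shifting, see e.g. [Babson and Novik 2006]. Since our dictionaries are orthogonal, we carry it out in a complex isotropic basis.
- Section B splits a vector in such a span into pieces on nearly disjoint slices. This is a variant of product expansion [Kalachev and Panteleev 2025], for which analytic techniques were developed by Chattopadhyay et al. [2026]. The density thresholds resemble those of Evra and Kaufman [2016]. We prove the version we need directly.
- Sections C and D take a union bound weighted by support size, in the manner of Linial and Meshulam [2006].

Choose $\kappa\in(0,1/2)$ with $(1-\kappa)^{-2}\le1+\gamma$, and put $\eta=2^{-n}/n$. Choose $\varepsilon>0$ with
$$\varepsilon\le\frac{\kappa}{n+1},\qquad\varepsilon\le\frac{\eta^2}{48},\qquad\varepsilon\log\frac{5e}{\varepsilon}<\frac{\eta^2}{16}.$$
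Set
$$d_j=\lfloor\varepsilon m_j\rfloor,\qquad\hat r=\varepsilon^{-n}r,\qquad M=M(\hat r),\qquad\theta_n=1,\qquad\theta_i=2^{-n}\varepsilon^n\theta_{i+1}^2\quad(0\le i<n).$$
Then $d_j<m_j/2$ and $\theta_0<\dots<\theta_n$. The constants $c_1,c_2$ below depend only on $n$ and $\gamma$.

### A Reduction to Admissible Supports

In mode $j$, write $a'=m_j+1-a$, and let $\mathbf 1_a$ be the standard basis vectors. For $a<a'$ put
$$\mathbf e_a=(\mathbf 1_a+\mathrm i\mathbf 1_{a'})/\sqrt2,\qquad\mathbf e_{a'}=(\mathbf 1_a-\mathrm i\mathbf 1_{a'})/\sqrt2,$$
and for $a=a'$ put $\mathbf e_a=\mathbf 1_a$. These vectors are the columns of a unitary matrix $\mathbf E_j$. The bilinear product $\mathbf e_a^T\mathbf e_b$ is $1$ if $b=a'$ and $0$ otherwise.

Given $\mathbf Q_j\in SO(m_j,\mathbb R)$, put $\mathbf U_j=\mathbf Q_j\mathbf E_j$. Let $\mathbf P_j$ be the orthogonal projection onto the first $d_j$ columns of $\mathbf U_j$. For a multi-index $\mathbf a\in\Omega_S$, let $\mathbf u_{\mathbf a}$ be the tensor product of the corresponding columns of the $\mathbf U_j$, $j\in S$. For $I\subseteq\Omega$, put $W_I=\operatorname{span}_{\mathbb C}\{\mathbf u_{\mathbf a}:\mathbf a\in I\}$.

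**Lemma 1.** *The matrices $\mathbf Q_j$ can be chosen so that:*

*(a) $\|\mathbf P_j\mathbf v\|\le\eta\|\mathbf v\|$ for every $d_j$-sparse $\mathbf v\in\mathbb C^{m_j}$;*

*(b) for each $a$, a nonzero combination of the first $a$ columns of $\mathbf U_j$ has at most $a-1$ zeros;*

*(c) $\dim V\le|I|\operatorname{vol}(V)$ for every $I\subseteq\Omega$ and every subspace $V\subseteq W_I$.*

*Proof.* Part (a) is trivial if $d_j=0$. Otherwise take $\mathbf Q_j$ Haar distributed. The range of $\mathbf P_j$ lies in the complexification of a uniformly random real subspace $F$ of dimension $2d_j$. For a fixed real unit vector $\mathbf v$ and $y>1$, Lemma 2.2 of [Dasgupta and Gupta 2003] gives
$$\Pr\big(\|\mathbf P_F\mathbf v\|^2\ge2yd_j/m_j\big)\le\exp\big(d_j(1-y+\log y)\big).$$
Take $y=\eta^2m_j/(8d_j)\ge6$, so that $1-y+\log y\le-y/2$. Then $\|\mathbf P_F\mathbf v\|\ge\eta/2$ has probability at most $e^{-\eta^2m_j/16}$.

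Choose a $1/2$-net of the unit sphere of each $d_j$-dimensional real coordinate subspace. These nets need at most $\binom{m_j}{d_j}5^{d_j}\le\exp(m_j\varepsilon\log(5e/\varepsilon))$ points in total. Hence, on a nonempty open set of matrices $\mathbf Q_j$, all net points satisfy $\|\mathbf P_F\mathbf v\|<\eta/2$. This gives $\|\mathbf P_F\mathbf v\|\le\eta\|\mathbf v\|$ for real sparse vectors. Taking real and imaginary parts proves (a).

Every minor of $\mathbf U_j$ or of $\bigotimes_j\mathbf U_j$ is real analytic on the connected group $\prod_jSO(m_j,\mathbb R)$. We can therefore choose a point in the product of these open sets at which every submatrix has its maximum rank over the group. Permuting the rows of $\mathbf Q_j$, and changing the sign of one row if necessary, preserves the group. So these ranks are invariant under permutations of the row indices within each mode.

Some $a$ rows of the first $a$ columns of $\mathbf U_j$ are independent. By invariance, any $a$ rows are independent, which proves (b).

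For (c), consider the matrix with columns $\mathbf u_{\mathbf a}$, $\mathbf a\in I$, and choose $|I|$ independent rows. Apply independent uniform permutations in all modes. The permuted rows remain independent, and on average $|I|(1-\operatorname{vol}V)$ of them lie outside the support of $V$. Thus $V$ satisfies at least that many independent linear constraints in $W_I$. ∎

We fix this choice from now on. A set of multi-indices is a *lower set* if it is closed under decreasing a coordinate. It is *admissible* if it is closed under decreasing a coordinate, except possibly for the single step from $m_j/2+1$ to $m_j/2$ when $m_j$ is even.

**Lemma 2.** *Suppose that for every admissible $I$ with $|I|\le r$, no nonzero vector of $W_I$ vanishes on $\Lambda$. Then $\Lambda$ is $r$-universal.*

*Proof.* Let $G_{\mathbb C}=\prod_jSO(m_j,\mathbb C)$ and $1\le k\le r$. Let $\mathcal Z$ be the set of $k$-dimensional subspaces $W\subseteq\mathbb C^\Omega$ such that, for every $g\in G_{\mathbb C}$, some nonzero vector of $gW$ vanishes on $\Lambda$. This is a $G_{\mathbb C}$-invariant, Zariski closed subset of the Grassmannian.

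Suppose $\mathcal Z\neq\emptyset$. Let $B$ be the identity component of the subgroup of $G_{\mathbb C}$ whose factors are upper triangular in the bases $\mathbf E_j$. A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [Borel 1991, Theorem 10.4]. Hence some $W\in\mathcal Z$ is stable under $B$ and its Lie algebra.

In the basis $\mathbf E_j$, the $j$th factor of this Lie algebra consists of the upper triangular matrices $\mathbf N$ with $\mathbf N_{ab}=-\mathbf N_{b'a'}$. The diagonal elements have pairwise distinct joint eigenvalues on the tensors $\mathbf e_{a_1}\otimes\dots\otimes\mathbf e_{a_n}$. So $W$ is spanned by a set of these tensors, indexed by some $I$ with $|I|=k$.

For $a<b$ with $a\ne b'$, the algebra contains the matrix with entry $1$ at $(a,b)$, entry $-1$ at $(b',a')$, and zeros elsewhere. It maps $\mathbf e_b$ to $\mathbf e_a$, so a coordinate $b$ can be lowered to $a$ within $I$. If $a=b'$ and $b-a\ge2$, we can lower it in two steps through $a+1$. Thus $I$ is admissible. Taking $g=(\mathbf Q_j)_j$ gives $gW=W_I$, contrary to the hypothesis.

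So $\mathcal Z$ is empty. For a real $k$-dimensional subspace with basis matrix $\mathbf W$, some $k\times k$ minor of $g\mathbf W$ with rows in $\Lambda$ is therefore a nonzero polynomial function on $G_{\mathbb C}$. The group $\prod_jSO(m_j,\mathbb R)$ is Zariski dense in $G_{\mathbb C}$ and connected, so the minor is nonzero almost everywhere on it. The other components of $G$ arise by changing signs of rows, which does not affect vanishing. ∎

### B Localization

Fix a nonempty admissible $I$ with $|I|\le r$. Write $\bar{\mathbf a}=(\min\{a_j,d_j+1\})_j$, and put
$$\bar I=\{\bar{\mathbf a}:\mathbf a\in I\},\qquad\hat I=\{\mathbf a\in\Omega:\bar{\mathbf a}\in\bar I\}\supseteq I.$$
Since $d_j<m_j/2$, both are lower sets. We obtain $\hat I$ from $\bar I$ by extending lines of length $d_j+1$ to length $m_j$, one mode at a time. Each step multiplies the size by at most $1/\varepsilon$, so $|\hat I|\le\hat r$.

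For $S\subseteq[n]$, define the lower set
$$J_S=\{\mathbf y\in\Omega_{S^c}:\Omega_S\times\{\mathbf y\}\subseteq\hat I\}.$$
By construction,
$$m_S|J_S|\le\hat r,\qquad\text{and}\qquad\mathbf a_{S^c}\in J_S\ \text{ whenever }\mathbf a\in\hat I\text{ and }S=\{j:a_j>d_j\}.\tag{6}$$

A *cell of type $S$* is a set $X=\{\mathbf z\in\Omega:\mathbf z_S=\mathbf x\}$ with $\mathbf x\in\Omega_S$. Its *local space* is
$$L_X=\operatorname{span}\{\mathbf 1_{\mathbf x}\otimes\mathbf u_{\mathbf y}:\mathbf y\in J_S\}\subseteq W_{\Omega_S\times J_S}\subseteq W_{\hat I}.$$
Vectors of $L_X$ are supported in $X$. If a cell $X'$ of type $S'$ lies in $X$, then $L_{X'}\subseteq L_X$, because $\Omega_{S'\setminus S}\times J_{S'}\subseteq J_S$.

**Lemma 3.** *(a) Every nonzero $\mathbf g\in W_{\hat I}$ has $\operatorname{vol}(\mathbf g)\ge(1-\varepsilon)^n/M$.*

*(b) If $T\ne\emptyset$ and $\mathbf v\in\mathbb C^{\Omega_T}$ has at most $\varepsilon^{|T|}m_T$ nonzero entries, then $\|(\bigotimes_{j\in T}\mathbf P_j)\mathbf v\|\le|T|\eta\|\mathbf v\|$.*

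*Proof.* (a) Let $\mathbf a$ be the lexicographically largest index in the expansion of $\mathbf g$. We claim that $\mathbf g$ has at least $\prod_j(m_j-a_j+1)$ nonzero entries. Expand $\mathbf g$ in the columns of $\mathbf U_1$. By induction on the number of modes, the coefficient tensor of column $a_1$ is nonzero in at least $\prod_{j>1}(m_j-a_j+1)$ positions. By Lemma 1(b), each corresponding line of $\mathbf g$ has at least $m_1-a_1+1$ nonzero entries. This proves the claim.

Put $S=\{j:a_j>d_j\}$. The product is at least $(1-\varepsilon)^nm/m_S$, and (6) gives $m_S\le M$.

(b) For $|T|=1$ this is Lemma 1(a). Otherwise choose $j\in T$ and write $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ keeps the lines in direction $j$ with at most $\varepsilon m_j$ nonzero entries. The projection of $\mathbf v'$ has norm at most $\eta\|\mathbf v\|$. There are at most $\varepsilon^{|T|-1}m_{T\setminus\{j\}}$ other lines. Induction therefore applies to every slice of $\mathbf v''$ with fixed $j$th coordinate, and bounds the projection of $\mathbf v''$ by $(|T|-1)\eta\|\mathbf v\|$. ∎

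Give a cell $X$ of type $S$ the weight
$$w_X=\max\{\theta_{|S|}/m_S,\ 1/M\},$$
and put $w(\mathcal H)=\sum_{X\in\mathcal H}w_X$ for a family $\mathcal H$ of cells.

**Lemma 4.** *For every nonzero $\mathbf f\in W_{\hat I}$ there is a nonempty family $\mathcal H$ of cells such that*
$$\mathbf f\in\sum_{X\in\mathcal H}L_X\qquad\text{and}\qquad\operatorname{vol}(\mathbf f)\ge(1-\kappa)\,w(\mathcal H).$$
*Every type $S$ occurring in $\mathcal H$ satisfies $J_S\neq\emptyset$, $m_S\le M$ and $\operatorname{vol}(\mathbf f)\ge\theta_0/m_S$.*

*Proof.* Call a cell of type $S$ *heavy* if $\mathbf f$ is nonzero on at least a fraction $\theta_{|S|}$ of it. Let $\mathcal H$ consist of the heavy cells that are maximal under inclusion. Each point of the support is a heavy cell, so $\mathcal H$ covers the support.

*Step 1: overlaps.* Let $X$ have type $S$, let $T\subseteq[n]$, and put $R=S\cap T$. Suppose that the cell $X_R\supseteq X$ of type $R$ is not heavy. The cells of type $T$ that meet $X$ divide both $X_R$ and $X$ into equal parts. If $T=R$, none of them is heavy. Otherwise $|T|>|R|$, and by Markov's inequality the fraction of heavy ones is at most
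$$\theta_{|R|}/\theta_{|T|}\le2^{-n}\varepsilon^n\theta_{|R|+1}.$$
Summing over $T$ gives two facts.

- (i) If $X$ lies in no heavy cell, then the heavy cells cover at most a fraction $\varepsilon^n$ of $X$.
- (ii) If $X\in\mathcal H$, then the other members of $\mathcal H$ cover at most a fraction $\varepsilon^n\theta_{|S|}$ of $X$.

For (ii), note that another maximal cell meeting $X$ has type $T\not\supseteq S$. Then $|R|<|S|$, and $X_R$ is not heavy by maximality of $X$.

*Step 2: decomposition.* Subtract from $\mathbf f$ its orthogonal projection onto $\sum_{X\in\mathcal H}L_X$, and call the result $\mathbf h$. Then $\mathbf h\in W_{\hat I}$ is supported in the union of the heavy cells. It is orthogonal to $L_X$ whenever $X$ lies in a heavy cell.

Put $J_S^0=J_S\cap\prod_{j\notin S}[d_j]$. By (6), the sets $\Omega_S\times J_S^0$ cover $\hat I$. Parseval's identity, followed by unitarity in the modes of $S$, gives
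$$\|\mathbf h\|^2\le\sum_{S}\ \sum_{X\text{ of type }S}\ \sum_{\mathbf y\in J_S^0}\big|\langle\mathbf h|_X,\mathbf u_{\mathbf y}\rangle\big|^2,$$
where $\mathbf h|_X$ is viewed as a vector on $\Omega_{S^c}$.

If $X$ lies in a heavy cell, the innermost sum is zero. Otherwise (i) and Lemma 3(b) bound it by $n^2\eta^2\|\mathbf h|_X\|^2$. (For $S=[n]$, fact (i) says directly that $\mathbf h|_X=0$.) Hence
$$\|\mathbf h\|^2\le2^nn^2\eta^2\|\mathbf h\|^2=2^{-n}\|\mathbf h\|^2,$$
so $\mathbf h=0$. We may write $\mathbf f=\sum_{X\in\mathcal H}\mathbf g_X$ with $\mathbf g_X\in L_X$.

*Step 3: weights.* Let $X\in\mathcal H$ have type $S$, and let $X^\circ$ be the part of $X$ outside the other members of $\mathcal H$. On $X^\circ$ we have $\mathbf f=\mathbf g_X$. Put $v_X=|X^\circ\cap\operatorname{supp}\mathbf f|/m$. By heaviness and (ii),
$$v_X\ge(1-\varepsilon^n)\theta_{|S|}/m_S>0.$$
Thus $\mathbf g_X\ne0$. It follows that $J_S\ne\emptyset$, and $m_S\le M$ by (6). Lemma 3(a) and (ii) also give
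$$v_X\ge(1-\varepsilon)^n/M-\varepsilon^n\theta_{|S|}/m_S.$$
Use the first estimate when $w_X=\theta_{|S|}/m_S$ and the second otherwise. In both cases $v_X\ge(1-(n+1)\varepsilon)w_X\ge(1-\kappa)w_X$. The sets $X^\circ$ are disjoint, so summing proves the weight bound. The inequality $\operatorname{vol}(\mathbf f)\ge\theta_0/m_S$ follows from heaviness. ∎

### C Sampling a Fixed Subspace

The next lemma follows the kernel as samples are added, as in matroid sampling [Karger 1998].

**Lemma 5.** *Let $V\subseteq\mathbb C^\Omega$ have dimension $D$, and let $\sigma>0$. Let $p_1,\dots,p_D\ge\sigma$ be such that every $k$-dimensional subspace of $V$ with volume at least $\sigma$ has volume at least $p_k$. Then the probability that some $\mathbf f\in V$ with $\operatorname{vol}(\mathbf f)\ge\sigma$ vanishes on $\Lambda$ is at most*
$$e^{-(1-\kappa)\sigma s}\prod_{k=1}^D\frac{p_k}{p_k-(1-\kappa)\sigma}.$$

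*Proof.* We may assume $\sigma\le1$. Put $\lambda=(1-\kappa)\sigma$ and $\varphi(k)=\prod_{i\le k}p_i/(p_i-\lambda)$. Reveal the samples in random order, and let $V_t$ be the subspace of $V$ vanishing on the first $t$ of them. Set $Y_t=\varphi(\dim V_t)$ if $\operatorname{vol}(V_t)\ge\sigma$, and $Y_t=0$ otherwise. Once $Y_t$ is zero, it stays zero.

Suppose $Y_t>0$ and $\dim V_t=k$. No earlier sample lies in the support of $V_t$, so the next sample hits that support with probability at least $p_k$. A hit lowers the dimension by one. Since $\varphi(k-1)=(1-\lambda/p_k)\varphi(k)$, the conditional expectation of $Y_{t+1}$ is at most $(1-\lambda)Y_t$. Thus $\mathbb EY_s\le e^{-\lambda s}\varphi(D)$. The event in the statement implies $Y_s\ge1$. ∎

We also use the fact that there are at most $2^{nh}$ nonempty lower sets with at most $h$ elements in a grid with at most $n$ modes [Cohen et al. 2016]. To see this, explore the set breadth first from its least element, and record for each element which of its upper neighbors belong to the set.

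### D Proof of Theorem 1

Let $\mathcal E$ be the event that, for some admissible $I$ with $|I|\le r$, a nonzero $\mathbf f\in W_I$ vanishes on $\Lambda$. By Lemma 2, it suffices to show $\Pr(\mathcal E)\le\delta$. We give two estimates.

**An estimate in terms of $M$.** Fix a nonempty family $\mathcal H$ of cells whose types satisfy $m_S\le M$, and write $w=w(\mathcal H)$. The space $V=\sum_{X\in\mathcal H}L_X$ depends on $I$ only through the lower sets $J_S$ of the types in $\mathcal H$. By (6),
$$\dim V\le\sum_{X\in\mathcal H}\frac{\hat r}{m_{S(X)}}\le\frac{\hat rw}{\theta_0},$$
where $S(X)$ is the type of $X$. Likewise, there are at most $2^{n\hat rw/\theta_0}$ choices for these nonempty lower sets.

Apply Lemma 5 to each resulting space, with $p_k=\sigma=(1-\kappa)w$. The probability is at most $\kappa^{-\dim V}e^{-(1-\kappa)^2ws}$. By Lemma 4,
$$\Pr(\mathcal E)\le\sum_{\mathcal H\ne\emptyset}e^{-t\,w(\mathcal H)},\qquad t=(1-\kappa)^2s-c_1r,\qquad c_1=\frac{\log(2^n/\kappa)}{\varepsilon^n\theta_0}.$$
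There are at most $2^nM$ eligible cells, each of weight at least $1/M$. For $t\ge0$, the sum is therefore at most $\exp(2^nMe^{-t/M})-1$. If $t\ge M\log(2^{n+1}M/\delta)$, this is at most $e^{\delta/2}-1\le\delta$. Hence $\Pr(\mathcal E)\le\delta$ whenever
$$s\ge(1+\gamma)\big(M\log(2^{n+1}M/\delta)+c_1r\big).\tag{7}$$

**An estimate in terms of $r$.** Put
$$r'=(1+\kappa)r,\qquad\beta=\frac{\kappa\varepsilon^n}{2^{n+1}n},\qquad b_j=\lceil\beta m_j\rceil.$$
Divide $[m_j]$ into consecutive intervals of length $b_j$, the last possibly shorter. Their products divide each $\Omega_S$ into at most $\lceil1/\beta\rceil^n$ *blocks*.

Let $\mathbf f\in W_I$ be nonzero, and take $\mathcal H$ from Lemma 4. For each type $S$ in $\mathcal H$ and each $\mathbf y\in J_S$, let
$$F_{S,\mathbf y}=\{\mathbf x\in\Omega_S:(\mathbf x,\mathbf y)\in I\},$$
and let $F^+_{S,\mathbf y}$ be the union of the blocks that meet it.

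By admissibility, each line of $F_{S,\mathbf y}$ in direction $j$ is an initial segment or the set $[m_j/2+1]\setminus\{m_j/2\}$. This class of sets is closed under unions. Filling the intervals met by such a set adds at most $2(b_j-1)\le2\beta m_j$ points. Filling one mode at a time thus gives $|F^+_{S,\mathbf y}\setminus F_{S,\mathbf y}|\le2n\beta m_S$.

Let $I'$ be the union of all the sets $F^+_{S,\mathbf y}\times\{\mathbf y\}$. The coefficients of $\mathbf f$ are supported in $I$. By Lemma 4 they are also supported in the union of the sets $\Omega_S\times J_S$ over the types in $\mathcal H$. Hence, using (6),
$$\mathbf f\in W_{I'},\qquad|I'|\le r+2^{n+1}n\beta\hat r=r'.$$

Put $\ell=\lfloor r'\operatorname{vol}(\mathbf f)\rfloor$, which is at least $1$ by Lemma 1(c). Each type $S$ in $\mathcal H$ satisfies
$$|J_S|\le\frac{\hat r}{m_S}\le\frac{\hat r\operatorname{vol}(\mathbf f)}{\theta_0}\le\frac{2\ell}{\varepsilon^n\theta_0}.$$
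The set $I'$ is specified by the list of types, their lower sets $J_S$, and one union of blocks for each $\mathbf y\in J_S$. It therefore belongs to a deterministic family $\mathcal F_\ell$ of at most $c_2^\ell$ sets, each of size at most $r'$.

For $I'\in\mathcal F_\ell$, Lemma 1(c) allows us to apply Lemma 5 to $W_{I'}$ with $\sigma=\ell/r'$ and $p_k=\max\{k,\ell\}/r'$. The product in that lemma is at most
$$\kappa^{-\ell}\prod_{\ell<k\le|I'|}\frac{k}{k-\ell}\le(r'/\kappa)^\ell,$$
since the displayed product is $\binom{|I'|}{\ell}$ when it is nonempty. Consequently
$$\Pr(\mathcal E)\le\sum_{\ell\ge1}\Big(\frac{c_2r'}{\kappa}\,e^{-(1-\kappa)s/r'}\Big)^\ell.$$
This is at most $\delta$ if the base is at most $\delta/2$. Since $r'/(1-\kappa)\le(1+\gamma)r$ and $r'\le2r$, it suffices that
$$s\ge(1+\gamma)\,r\log\frac{4c_2r}{\kappa\delta}.\tag{8}$$

**Combining the estimates.** Take $c\ge\varepsilon^{-n}$, so that $M\le M(cr)$. If $M\le r$, then $M\le\omega$, and (3) implies (7) for sufficiently large $c(n,\gamma)$. If $M>r$, then $\omega=r$, and (3) implies (8) for sufficiently large $c(n,\gamma)$. This proves the probability bound.

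**Ensembles.** A difference of two elements of $\Sigma_\tau(\Psi)$ lies in one of finitely many subspaces, each spanned by at most $2\tau$ columns from the ensemble. There are also finitely many sets $\Lambda$. Discarding a finite union of null sets in Definition 2 proves part 1.

The set of $\Psi\in G^L$ having the property in part 2 is semialgebraic, hence measurable. Let $\Psi$ and $\mathbf Q$ be independent and Haar distributed. By part 1 and Fubini's theorem, $\mathbf Q\Psi$ has the property almost surely. Since $\mathbf Q\Psi$ is itself Haar distributed on $G^L$, part 2 follows. ∎

### E Proof of Theorem 2

Fix a dictionary of $\Psi$. Suppose a nonzero combination of at most $2\tau$ of its atoms vanishes on $\Lambda$. Splitting its coefficients into two groups gives distinct elements of $\Sigma_\tau(\Psi)$ with equal samples. Such a combination always exists when $s<r$, which proves the first inequality.

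Put $N=M(r)$, choose $S$ with $m_S=N$, and let $q=m/N$ be the size of a cell of type $S$. The tensor product of $\mathbf 1_{\mathbf x}$, for $\mathbf x\in\Omega_S$, with one dictionary column in each remaining mode is nonzero. It is supported in one cell and is a combination of at most $N\le2\tau$ atoms. Identification therefore fails whenever $\Lambda$ misses a cell of type $S$.

The first factor on the right of (4) equals $(m-q-s)/q$, and the logarithm is nonnegative. So we may assume $m-q-s>0$. A given cell is missed with probability
$$\pi=\prod_{i=0}^{q-1}\Big(1-\frac{s}{m-i}\Big)\ge\exp\Big(-\frac{qs}{m-q-s}\Big).$$
Conditioning on one cell being missed can only decrease the probability of missing another. The number $Z$ of missed cells thus satisfies $\mathbb EZ=N\pi$ and $\mathbb EZ^2\le N\pi+(N\pi)^2$. By Cauchy–Schwarz,
$$\delta\ge\Pr(Z>0)\ge\frac{N\pi}{1+N\pi}.$$
Hence $N\pi\le2\delta$, and so $qs/(m-q-s)\ge\log(N/(2\delta))$. This is the second inequality in (4). ∎
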